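\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theor}{Theorem}[section]
\newtheorem{Prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lem}{Lemma}[section]
\newcommand{\n}{^{(n)}}
\newcommand{\E}{{\rm E}}
\newcommand{\PP}{{\rm P}}
\newcommand{\F}{\mathcal F}
\newcommand{\W}{\mathcal W}
\newcommand{\Sc}{\mathcal S}
\newcommand{\Kc}{\mathcal K}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{A finite-sample valid, frequency-adaptive, asymptotically optimal test for circular reflective symmetry about a known direction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The test of Ley and Verdebout (2014) for symmetry about a known direction is locally and asymptotically maximin against $k$-sine-skewed alternatives. This optimality is uniform in the base density, but it holds at a single frequency $k$, chosen in advance. We construct a test that retains it, has level $\alpha$ at every sample size under every symmetric law, and is also asymptotically maximin when the frequency is only known to lie in $\{1,\ldots,K_n\}$. The test does not use the base density, the amplitude or shape of the skewing function, or $K_n$. We assume that the base density is positive and mildly regular, that the skewing function satisfies a H\"older-type condition of order $s>1/2$, and that $K_n$ diverges at least at some preassigned, arbitrarily slow, rate. We determine the asymptotic power envelope and show that a competitor can exceed it only at a vanishing fraction of the frequencies. The condition $s>1/2$ is sharp, and the main theorem extends to the torus. Sine-skewness of maximal amplitude is detectable up to frequencies of about $(e/2)^n$. If the center is unspecified and the Fisher information for location is finite, it is undetectable beyond the order $\sqrt n$.
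\end{abstract}
Keywords: Adaptive tests, circular statistics, epoch folding, power envelope, skewed distributions, tests for symmetry

\section{Introduction}

The classical models for circular data are reflectively symmetric, and in many experiments the design singles out the direction about which symmetry should hold. We take this direction as the origin. A standard family of departures from symmetry is formed by the $k$-sine-skewed densities $f_0(x)(1+\lambda\sin(kx))$, with $f_0$ symmetric (Umbach and Jammalamadaka 2009, Abe and Pewsey 2011). Given i.i.d.\ angles $X_1,\ldots,X_n$, let $\phi_k^{*(n)}$ be the test that rejects symmetry when the absolute value of
\begin{equation}\label{Q}
Q_k:=\frac{\sum_{i=1}^n\sin(kX_i)}{\big(\sum_{i=1}^n\sin^2(kX_i)\big)^{1/2}}
\end{equation}
exceeds the upper normal quantile $z_{\alpha/2}$. The case $k=2$ is due to Pewsey (2004). Ley and Verdebout (2014; Theorem~3.1 of the arXiv version) proved that $\phi_k^{*(n)}$ has asymptotic level $\alpha$ under every positive, unimodal, symmetric $f_0$. They computed its local powers and showed that, whatever $f_0$, it is locally and asymptotically maximin against $k$-sine-skewed alternatives.

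This result has since been developed in three directions.
\begin{itemize}
\item Meintanis and Verdebout (2019) obtained Le Cam maximin tests from the empirical characteristic function.
\item Ameijeiras-Alonso \emph{et al.} (2021) treated an unspecified center, with optimality at a posited pair $(f_0,k)$.
\item Anastasiou \emph{et al.} (2025) moved to the torus and bounded the error of the asymptotic null distribution. Ley and Loizidou (2026) built optimal tests against arctan-skewed alternatives.
\end{itemize}
In these works, optimality is against contiguous alternatives from a family fixed in advance. Ley and Verdebout point out that their optimality is not uniform in $k$, and a wrong choice can be costly. In their simulations, under a 1-sine-skewed cardioid density with $\lambda=0.6$, the tests with $k=1$ and $k=3$ reject with frequencies $0.996$ and $0.046$. On the real line there are data-driven tests of symmetry (Inglot and Kujawa 2015) and adaptive signed-rank tests (Rohde 2008), designed for other classes of alternatives. To our knowledge, the best power achievable when $k$ is unknown has not been determined.

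Our aim is to determine this power when the range $k\le K_n$ diverges, and to attain it without giving up any asymptotic property of $\phi^{*(n)}_{k_0}$ at a favored frequency $k_0$. We also let the shape of the perturbation be unknown, and consider the densities $f_0(x)(1+h(kx))$ with $h$ odd. Under the regularity conditions of Section~\ref{sec:model}, the answer is
\[
\alpha+(1-\alpha)\,\Phi\bigg(\frac{nD(h)-\log K_n}{\sqrt{nV(h)}}\bigg)+o(1),
\]
where $\Phi$ is the standard normal cdf, $D(h)$ is a Kullback--Leibler number and $V(h)$ is the associated variance. One test, valid in finite samples, attains this value for all such $f_0$ and $h$ and for all $K_n$ above an arbitrarily slow preassigned rate, exponential rates included.

The problem is not locally asymptotically normal, and we borrow tools from elsewhere. Binning the phases $kX_i$ is the \emph{epoch folding} of astronomers (Leahy \emph{et al.} 1983, Gregory and Loredo 1992). Calibration by sign changes is classical (Hoeffding 1952). Adding a component of vanishing level to a given test is the power enhancement device of Fan \emph{et al.} (2015). Limits of the form $\alpha+(1-\alpha)\Phi(t)$, and the truncated second moment method behind them, are known for the detection of one among many orthogonal Gaussian signals (Burnashev and Begmatov 1990, Ingster and Suslina 2003); see Cai \emph{et al.} (2016) for detection boundaries for sinusoids in noise. The quantities $D$ and $V$ play a similar role in channel resolvability (Watanabe and Hayashi 2014). Two difficulties are specific to our setting. The phases at different frequencies are functions of the same angles, hence are dependent. Moreover, the function $h$ must be learned at a cost that is negligible against $\sqrt{\log K_n}$.

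Section~\ref{sec:model} introduces the model and the envelope. Section~\ref{sec:test} contains the test and the main theorem, which Section~\ref{sec:sine} specializes to sine-skewing. Section~\ref{sec:sharp} shows that the smoothness condition is sharp, and Section~\ref{sec:torus} deals with the torus. The final comments of Section~\ref{sec:fc} address an unspecified center. Proofs are in the Appendix.

\section{Skewed distributions of unknown frequency and the power envelope}\label{sec:model}

\subsection{Skewed densities}

Angles are reduced to $(-\pi,\pi]$, functions of an angle are $2\pi$-periodic, and $\mu(a):=(2\pi)^{-1}\int_{-\pi}^\pi a(x)dx$. We set $0/0=0$ and $0\cdot|\log 0|^j=0$. The null hypothesis $\mathcal H_0$ states that $X_1$ and $-X_1$ have the same law, which need not have a density.

Let $\F$ be the set of even, a.e.\ positive, circular densities. Unimodality is not required. A \emph{waveform} is an odd function $h$ with $|h|\le1$ and $\sigma_h^2:=\mu(h^2)>0$. For $f_0\in\F$ and an integer $k\ge1$, we write $\PP_{k,h}$ and $\E_{k,h}$ when the observations have density
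\[
f_0(x)\big(1+h(kx)\big),
\]
and $\PP_0$ and $\E_0$ when they have density $f_0$. The log-likelihood ratio is
\[
\Lambda_{k,h}:=\sum_{i=1}^n\log\big(1+h(kX_i)\big).
\]
For integrable $g$, put $\omega_g(t):=\sup_{|u|\le t}\int|g(x+u)-g(x)|dx$. Our results on diverging frequencies need the following condition.

\medskip
\noindent Assumption (B). $f_0\in\F$ and $\omega_{f_0}(t)=O(|\log t|^{-3})$ as $t\to0$.
\medskip

Densities of bounded variation have $\omega_{f_0}(t)=O(t)$. Assumption (B) therefore holds for every $f_0\in\F$ that is absolutely continuous, or bounded and unimodal.

For $s\in[1/2,1]$ and $B>0$, let $\W_{s,B}$ be the set of waveforms such that
\[
\big|\sqrt{1+h(x)}-\sqrt{1+h(y)}\big|\le B\,\sigma_h\,|x-y|^s\qquad\text{for all }x,y.
\]
The waveform $\lambda\sin$ belongs to $\W_{1,1}$ for all $0<|\lambda|\le1$. Indeed, $\cos^2x\le2(1+\lambda\sin x)$, so that $\sqrt{1+\lambda\sin x}$ has Lipschitz constant at most $|\lambda|/\sqrt2=\sigma_h$. If $|h|\le h^*<1$ and $|h(x)-h(y)|\le B'\sigma_h|x-y|^s$, then $h\in\W_{s,B}$ with $B=B'/(2\sqrt{1-h^*})$. This covers the circular arctan-skewing of Ley and Loizidou (2026) with bounded skewness parameter.

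\subsection{The power envelope}

Fix $\alpha\in(0,1)$. For $h\in\W_{s,B}$, define
\[
D(h):=\mu\big((1+h)\log(1+h)\big),\qquad V(h):=\mu\big((1+h)\log^2(1+h)\big)-D(h)^2.
\]
Both are of exact order $\sigma_h^2$ (Lemma~\ref{lem:mom}). Set
\begin{equation}\label{beta}
z_n(K,h):=\frac{nD(h)-\log K}{\sqrt{nV(h)}},\qquad \beta_n(K,h):=\alpha+(1-\alpha)\Phi\big(z_n(K,h)\big).
\end{equation}
Informally, $\Phi(z_n(K,h))$ is the probability that the likelihood ratio at the true frequency exceeds the number $K$ of candidates. Otherwise that frequency is lost among the others, and only the power $\alpha$ remains. Note that $\beta_n$ does not involve $f_0$.

\section{The test and its properties}\label{sec:test}

Choose an integer $k_0\ge1$ and a sequence $\eps_n\in(0,\alpha)$ with $\eps_n\to0$. The first component of the test is the sign-change $p$-value of $Q_{k_0}$,
\[
p_n:=2^{-n}\,\#\Big\{\xi\in\{-1,1\}^n:\Big|\sum_i\xi_i\sin(k_0X_i)\Big|\ge\Big|\sum_i\sin(k_0X_i)\Big|\Big\}.
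\]
For the second component, let $k,m\ge1$ and $I_j:=((j-1)\pi/m,j\pi/m]\setminus\{\pi\}$, $j=1,\ldots,m$. Let $n_j^{\pm}$ be the number of indices $i$ with $kX_i\in\pm I_j$, and let $n_j:=n_j^++n_j^-$. Define
\[
G_{k,m}:=\sum_{j=1}^m\Big(n_j^+\log\frac{2n_j^+}{n_j}+n_j^-\log\frac{2n_j^-}{n_j}\Big).
\]
This is the maximum of $\Lambda_{k,h}$ over odd $h$ with $|h|\le1$ that are constant on each $I_j$. We compare it with
\[
T_{k,m}:=\Big(1+\frac1{x_{k,m}}\Big)\big(x_{k,m}+m\log(2x_{k,m}+2)\big),\qquad
x_{k,m}:=\log\frac{2k(1+\log k)^2\,m(m+1)}{\eps_n}.
\]
The proposed test $\psi\n$ rejects $\mathcal H_0$ when
\begin{equation}\label{test}
p_n\le\alpha-\eps_n\qquad\text{or}\qquad G_{k,m}>T_{k,m}\ \text{ for some }k,m\ge1.
\end{equation}
Since $G_{k,m}\le n\log2$, only the pairs with $k<2^n$ and $m<n$ matter.

\begin{theor}\label{main}
(i) For every $n$ and every law in $\mathcal H_0$, the test $\psi\n$ rejects with probability at most $\alpha$. If $\log(1/\eps_n)=o(n)$, it is consistent against every fixed law outside $\mathcal H_0$.

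\noindent(ii) For every $f_0\in\F$, the probability that $\psi\n\neq\phi^{*(n)}_{k_0}$ tends to zero under $\PP_0$, and hence under all contiguous alternatives.

\smallskip
\noindent Now let Assumption (B) hold, let $s\in(1/2,1]$ and $B>0$, and let $K_n\to\infty$.
\smallskip

\noindent(iii) If $\log(1/\eps_n)=o(\sqrt{\log K_n})$, then
\[
\liminf_{n\to\infty}\ \inf_{k\le K_n}\ \inf_{h\in\W_{s,B}}\big\{\E_{k,h}\psi\n-\beta_n(K_n,h)\big\}\ge0.
\]

\noindent(iv) Let $\phi\n$ be any tests with $\limsup_n\E_0\phi\n\le\alpha$, and let $\eta>0$. There is $c>0$ such that, for all large $n$,
\[
\#\big\{k\le K_n:\ \E_{k,h}\phi\n>\beta_n(K_n,h)+\eta\ \text{ for some }h\in\W_{s,B}\big\}\le K_n\,e^{-c\sqrt{\log K_n}}.
\]
\end{theor}

By Part (ii), $\psi\n$ has the asymptotic size, the local powers and the local maximin property that Ley and Verdebout established for $\phi^{*(n)}_{k_0}$. Part (i) adds validity in finite samples. Parts (iii) and (iv) supply the optimality over $k$. They show that, outside a vanishing fraction of the frequencies, no competitor beats $\psi\n$ by a fixed margin at \emph{any} waveform of the class. The competitor may know $f_0$, $K_n$, $s$ and $B$, need only be valid under $f_0$, and need not be unbiased. The test $\psi\n$ uses none of these quantities. Since the exceptional set in (iv) eventually omits some $k\le K_n$, we obtain in particular the following maximin property.

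\begin{cor}\label{maximin}
Under the conditions of Theorem~\ref{main}(iii), let $\mathcal A_n\subset\W_{s,B}$ be nonempty sets. Then
\[
\inf_{k\le K_n,\,h\in\mathcal A_n}\E_{k,h}\psi\n=\inf_{h\in\mathcal A_n}\beta_n(K_n,h)+o(1).
\]
For any tests with $\limsup_n\E_0\phi\n\le\alpha$, the same relation holds with ``$\le$'' in place of ``$=$''.
\end{cor}

The growth condition in (iii) is mild. Given integers $K_n^0\to\infty$, however slowly, the choice $\eps_n=\alpha/(2+\log K_n^0)$ covers all sequences $K_n\ge K_n^0$ at once. Some such condition is unavoidable for a test satisfying (ii). Indeed, let $f_0$ be uniform and $h=Kn^{-1/2}\sin$. For each fixed $K\ne k_0$, the power of such a test under $\PP_{K,h}$ tends to $\alpha$. The same is then true along some slowly diverging $K_n$, whereas $\beta_n(K_n,h)\to1$.

\section{The $k$-sine-skewed case}\label{sec:sine}

Write $D_\lambda:=D(\lambda\sin)$ and $V_\lambda:=V(\lambda\sin)$. With $\rho=(1-\sqrt{1-\lambda^2})/\lambda$, we have $1+\lambda\cos x=|1+\rho e^{ix}|^2/(1+\rho^2)$. The Fourier series of the logarithm then gives
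\[
D_\lambda=\lambda\rho-\log(1+\rho^2)=1-\sqrt{1-\lambda^2}+\log\frac{1+\sqrt{1-\lambda^2}}2 .
\]
As $\lambda\to0$, $D_\lambda=\lambda^2/4+O(\lambda^4)$ and $V_\lambda\sim\lambda^2/2$. Substituting in Corollary~\ref{maximin} yields the next result.

\begin{cor}\label{sine}
Let the conditions of Theorem~\ref{main}(iii) hold, and let $t\in\mathbb R$. Suppose that either

(a) $\log K_n=o(n^{2/3})$ and $\lambda_n=n^{-1/2}\big(2\sqrt{\log K_n}+\sqrt2\,t\big)$, or

(b) $\lambda_n=\lambda\in(0,1]$ and $\log K_n=nD_\lambda-t\sqrt{nV_\lambda}+o(\sqrt n)$.

\noindent Then the maximin power at level $\alpha$ against the $k$-sine-skewed densities with $k\le K_n$ and skewness parameter $\pm\lambda_n$ tends to $\alpha+(1-\alpha)\Phi(t)$, and $\psi\n$ attains this limit.
\end{cor}

In both cases, Lemmas~\ref{lem:equi}(a) and~\ref{lem:sin} show that the power of $\phi^{*(n)}_{k_0}$ at $k=K_n$ tends to $\alpha$, however large $t$ is. Since $D_1=1-\log2$, the widest range that can be searched is $K_n=(e/2)^{n+O(\sqrt n)}$. That few observations can reveal an exponentially large frequency was observed, in a discrete setting, by Ettinger and H\o yer (2000).

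\section{Sharpness of the smoothness condition}\label{sec:sharp}

By Corollary~\ref{maximin}, not knowing the waveform costs nothing asymptotically when $s>1/2$. At $s=1/2$ this fails for every test.

\begin{Prop}\label{sharp}
Let Assumption (B) hold, let $K_n\to\infty$ with $\log K_n=o(n^{2/3})$, and let $\eta>0$. There exist $B$ and nonempty sets $\mathcal A_n\subset\W_{1/2,B}$ with $\liminf_n\inf_{h\in\mathcal A_n}\beta_n(K_n,h)\ge1-\eta$ such that
\[
\limsup_{n\to\infty}\ \inf_{k\le K_n,\,h\in\mathcal A_n}\E_{k,h}\phi\n\le\alpha+\eta
\]
for all tests with $\limsup_n\E_0\phi\n\le\alpha$.
\end{Prop}

\section{Extension to the torus}\label{sec:torus}

Let the $X_i$ take values in $(-\pi,\pi]^d$, with $d$ fixed, and define $\mathcal H_0$, $\F$ and Assumption (B) as before. List $\mathbb Z^d\setminus\{0\}$ as $\nu_1,\nu_2,\ldots$ by nondecreasing supremum norm. Replace $kx$ with the angle $\nu_k'x$, both in the alternatives and in $G_{k,m}$. Put $v_i:=(\sin X_{i1},\ldots,\sin X_{id})'$ and $Q:=(\sum_iv_iv_i')^{-1/2}\sum_iv_i$, with a generalized inverse if needed. Let $p_n$ be the sign-change $p$-value of $\|Q\|$.

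\begin{Prop}\label{torus}
With these definitions, Theorem~\ref{main} holds on the torus. In Part (ii), $\phi^{*(n)}_{k_0}$ is replaced with the known-center test of Anastasiou \emph{et al.} (2025), which rejects when $\|Q\|^2$ exceeds the upper $\alpha$-quantile of $\chi^2_d$.
\end{Prop}

\section{Final comments}\label{sec:fc}

The exponential range in Corollary~\ref{sine}(b) depends on the center being known, because a shift by a quarter period turns a sine into a cosine. For frequencies somewhat below $\sqrt n$, on the other hand, the center is not needed. To state this, let $Q_k(\theta)$ be (\ref{Q}) computed from the $X_i-\theta$. Fix $\eps\in(0,\alpha)$ and put $y_k:=2\log(4k(1+\log k)^2/\eps)$. Let $\tilde\psi\n$ reject if for every $\theta$ there is a $k$ with $Q_k^2(\theta)>y_k$, and let it reject with probability $\alpha-\eps$ otherwise. Requiring rejection at every value of a nuisance parameter is a standard device (see Berger and Boos 1994).

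\begin{Prop}\label{center}
Let $f_0\in\F$ have an absolutely continuous square root, with $I_{f_0}:=4\int((f_0^{1/2})')^2<\infty$.

\noindent(i) If $\phi\n$ has level $\alpha$ under every density that is symmetric about some direction, then
\[
\E_{k,\lambda\sin}\,\phi\n\le\alpha+\frac\pi k\sqrt{nI_{f_0}/8}\qquad\text{for all $n$, $k$ and $\lambda$.}
\]

\noindent(ii) For every $n$, the test $\tilde\psi\n$ has level $\alpha$ under every law that is symmetric about some direction. Suppose that $\int\cos(x)f_0(x)dx\ne0$, that $k_n\to\infty$ with $k_n^2\sqrt{\log k_n}=o(n)$, and that $\lambda_n=n^{-1/2}(2\sqrt{\log k_n}+\sqrt2\,t)$. Then
\[
\liminf_{n\to\infty}\E_{k_n,\lambda_n\sin}\,\tilde\psi\n\ge\alpha+(1-\alpha)\Phi(t)-\eps.
\]
\end{Prop}

We close with two practical caveats. First, the full scan in (\ref{test}) has exponential cost. Restricting it to $k\le\bar K_n$ preserves Theorem~\ref{main} on the circle, with the same proof, provided that $K_n\le\bar K_n$ in Part (iii). Second, the optimality statements are asymptotic in $\log K_n$, so convergence may be slow. We have not studied finite-sample power numerically.

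\appendix

\section{Auxiliary lemmas}

Throughout, $c$ and $C$ are positive constants that do not depend on $n$, $k$ or $h\in\W_{s,B}$, and the index $n$ is often dropped. We write $q=1+h$, $\ell=\log q$, $\sigma=\sigma_h$ and
\[
\|a\|_*:=\|a\|_\infty+\sup_{x\ne y}\frac{|a(x)-a(y)|}{|x-y|^{1/2}}.
\]
We use repeatedly that $\mu(h)=\int h(kx)f_0(x)dx=0$ for odd $h$.

\begin{lem}\label{lem:mom}
Let $s\in[1/2,1]$, $h\in\W_{s,B}$ and $f_0\in\F$. Then

\noindent(a) $\|h\|_*+\|q\ell\|_*\le C\sigma$, \ $\|q\ell-h\|_*+\|q\ell^2\|_*\le C\sigma^2$ \ and \ $\|q\ell^3\|_\infty\le C\sigma^3$;

\noindent(b) $D(h)$, $V(h)$ and $\int(q\ell)(kx)f_0(x)dx$, $k\ge1$, all lie between $c\sigma^2$ and $C\sigma^2$.
\end{lem}

\begin{proof}
(a) Let $r=\sqrt q\in[0,\sqrt2]$. Since $r(0)=1$, we have $\|r-1\|_*\le C\sigma$. As functions of $r$, both $h=r^2-1$ and $q\ell=2r^2\log r$ vanish at $1$ and have bounded derivatives. The functions $q\ell-h$ and $q\ell^2$ also vanish at $1$. Their derivatives, $4r\log r$ and $8r(1+\log r)\log r$, are bounded in absolute value by $C|r-1|$. Finally, $q|\ell|^3\le C|r-1|^3$.

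(b) The upper bounds follow from (a). The odd continuous function $h$ takes the value $-\sigma/2$ somewhere. By (a), $-3\sigma/4\le h\le-\sigma/4$ on an arc $A$ of length at least $c$. Taylor's formula gives $q\ell-h\ge h^2/4$, whence $D(h)\ge\sigma^2/4$. On $A$ we have $q\ge1/4$ and $\ell\le-\sigma/4$, so that $V(h)=\mu(q(\ell-D(h))^2)\ge c\sigma^2$. The set $\{x:kx\in A\}$ has the same Lebesgue measure as $A$. Since $f_0>0$ a.e., its probability under $f_0$ is bounded away from zero. Hence $\int(q\ell-h)(kx)f_0(x)dx\ge c\sigma^2$.
\end{proof}

The next lemma extracts, from any large set of frequencies, many whose phases are nearly pairwise independent.

\begin{lem}\label{lem:equi}
(a) For bounded $a$ and integrable $g$,
\[
\Big|\int a(kx)g(x)dx-\mu(a)\int g(x)dx\Big|\le\|a\|_\infty\,\omega_g(\pi/k).
\]
(b) Let Assumption (B) hold, let $K$ be large enough, and put $L=\log K$. Every set of integers $\Kc\subset(\sqrt K,K]$ has a subset $\Sc$ with $|\Sc|\ge|\Kc|\exp(-4L^{2/5})$ such that, for all distinct $k,l\in\Sc$ and all $a,b$,
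\[
\Big|\int a(kx)b(lx)f_0(x)dx-\mu(a)\mu(b)\Big|\le CL^{-6/5}\|a\|_*\|b\|_*.
\]
\end{lem}

\begin{proof}
(a) The average of $\int a(kx)g(x+u)dx$ over $|u|\le\pi/k$ equals $\mu(a)\int g$.

(b) Let $J=\lceil\exp(L^{2/5})\rceil<\sqrt K$. Say that $k,l\in\Kc$ \emph{conflict} if $|ik+jl|\le J$ for some integers $(i,j)\neq(0,0)$ with $|i|,|j|\le J$. This relation is symmetric and reflexive. As $k>J$, a conflict requires $j\ne0$, so that $l$ is determined by $k$, $i$, $j$ and the value of $ik+jl$. Each $k$ thus conflicts with at most $(2J+1)^3$ elements. Greedy selection gives a set $\Sc$, no two distinct elements of which conflict, with $|\Sc|\ge|\Kc|(2J+1)^{-3}\ge|\Kc|\exp(-4L^{2/5})$.

Let $a_J$, $b_J$ and $f_J$ be the Fej\'er means of degree $J$ of $a$, $b$ and $f_0$. For distinct $k,l\in\Sc$, only the constant terms contribute to $\int a_J(kx)b_J(lx)f_J(x)dx$, which therefore equals $\mu(a)\mu(b)$. The Fej\'er kernel is a probability density with mass at most $CJ^{-1/2}$ outside $[-J^{-1/2},J^{-1/2}]$. Hence $\|a_J\|_\infty\le\|a\|_\infty$ and $\|a-a_J\|_\infty\le CJ^{-1/4}\|a\|_*$, and likewise for $b$. Also,
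\[
\int|f_0-f_J|\le\omega_{f_0}(J^{-1/2})+CJ^{-1/2}\le CL^{-6/5}.
\]
The triangle inequality completes the proof.
\end{proof}

\begin{lem}\label{lem:sin}
Let $f_0\in\F$ and consider any sequence $\PP_{k_n,h_n}$, where $h_n$ is a waveform or zero. Put $\Gamma=\int\sin^2(k_0x)f_0(x)dx$, $\kappa_n=\E_{k_n,h_n}\sin(k_0X_1)$, $b_n=(n/\Gamma)^{1/2}\kappa_n$ and $Z_n=(n\Gamma)^{-1/2}\sum_i(\sin(k_0X_i)-\kappa_n)$. If $|b_n|\to\infty$, then $p_n\le\alpha-\eps_n$ with probability tending to one. If $b_n\to b\in\mathbb R$, then $Z_n$ is asymptotically standard normal, and the events
\[
\{p_n\le\alpha-\eps_n\},\qquad\{|Q_{k_0}|>z_{\alpha/2}\},\qquad\{|Z_n+b|>z_{\alpha/2}\}
\]
coincide up to events of vanishing probability.
\end{lem}

\begin{proof}
Even functions of $X_i$ have the same law as under $\PP_0$, so $n^{-1}\sum_i\sin^2(k_0X_i)\to\Gamma>0$ in probability. Hence $Q_{k_0}=(1+o_{\rm P}(1))(Z_n+b_n)$, with ${\rm Var}(Z_n)=1-\kappa_n^2/\Gamma\le1$. The Berry--Esseen theorem, applied to the random signs given the data, yields $p_n=2\Phi(-|Q_{k_0}|)+o_{\rm P}(1)$. This proves the first claim. If $b_n\to b$, then $\kappa_n\to0$, and Lyapunov's theorem gives the second.
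\end{proof}

\section{Proof of Theorem~\ref{main}}

\noindent\textbf{Part (i).} Under $\mathcal H_0$, the law of the sample is invariant under sign changes. Hence $p_n\le\alpha-\eps_n$ has probability at most $\alpha-\eps_n$.

Fix $k$ and $m$. Given the totals $n_j$, the $n_j^+$ are independent and ${\rm Bin}(n_j,1/2)$. By Chernoff's bound, each of the $m$ terms of $G_{k,m}$ exceeds $t$ with conditional probability at most $2e^{-t}$. It is thus stochastically smaller than $\log2$ plus a standard exponential variable. Consequently, $\E\exp(uG_{k,m})\le(2/(1-u))^m$ for $0<u<1$. With $x=x_{k,m}$ and $u=x/(x+1)$, Markov's inequality gives $\PP(G_{k,m}>T_{k,m})\le e^{-x}$. Since $\sum_kk^{-1}(1+\log k)^{-2}\le2$, we obtain
\begin{equation}\label{null}
\PP(G_{k,m}>T_{k,m}\text{ for some }k,m)\le\eps_n,
\end{equation}
which proves the claim on the level.

Under a fixed asymmetric law, $\PP(X_1\in I_j)\ne\PP(X_1\in-I_j)$ for some $m$ and $j$, because these intervals determine a finite measure on $(0,\pi)$. Then $G_{1,m}/n$ has a positive limit almost surely, while $T_{1,m}=o(n)$.

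\medskip
\noindent\textbf{Part (ii).} Combine (\ref{null}) with Lemma~\ref{lem:sin} for $h_n=0$.

\medskip
\noindent\textbf{Part (iii).} Take any sequences $k=k_n\le K_n$ and $h=h_n\in\W_{s,B}$, and work under $\PP_{k,h}$. Put $L=\log K_n$ and $N=n\sigma^2$. Passing to subsequences, we may assume that $z_n(K_n,h)\to z$ and $b_n\to b$ in $[-\infty,\infty]$. We must show that
\begin{equation}\label{goal}
\limsup\E_{k,h}(1-\psi\n)\le(1-\alpha)\Phi(-z).
\end{equation}
If $|b|=\infty$, this follows from Lemma~\ref{lem:sin}. It also does if $z=-\infty$, since a standard normal $Z$ satisfies $\PP(|Z+b|\le z_{\alpha/2})\le1-\alpha$. So let $b$ be finite and $z>-\infty$. Lemma~\ref{lem:mom}(b) gives $L=O(N+\sqrt N)$, whence $N\to\infty$ and $L=O(N)$.

\emph{Step 1: the threshold.} Let $m=\lceil N^{1/(2s+1)}\rceil$. The growth condition gives $x_{k,m}=\log k+o(\sqrt N)=O(N)$. As $s>1/2$, we have $m\log N=o(\sqrt N)$. Therefore
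\begin{equation}\label{thr}
T_{k,m}=\log k+o(\sqrt N).
\end{equation}

\emph{Step 2: the cost of binning.} Let $Y$ have the law of $kX_1$ under $\PP_0$, which is symmetric. On each bin $I=\pm I_j$, set $\bar q=\E[q(Y)\mid Y\in I]$, and set $\bar q(0)=\bar q(\pi)=1$. Then $\bar q-1$ is odd, bounded by one and constant on the bins, so that
\[
G_{k,m}\ge\sum_i\log\bar q(kX_i).
\]
On a bin, $r=\sqrt q$ oscillates by at most $\delta=B\sigma(\pi/m)^s$. If $r_1,r_2$ are independent copies of $r(Y)$ given $Y\in I$, then
\[
{\rm Var}(q(Y)\mid Y\in I)=\tfrac12\E(r_1^2-r_2^2)^2\le\tfrac12\delta^2\,\E(r_1+r_2)^2\le2\delta^2\,\E[q(Y)\mid Y\in I].
\]
Bins on which $\bar q=0$ almost surely contain no observation. Since $\E\,\bar q(Y)=1$, it follows that
\[
\E_{k,h}\prod_i\frac{q(kX_i)}{\bar q(kX_i)}=\Big(\E\,\frac{q^2(Y)}{\bar q(Y)}\Big)^n\le(1+2\delta^2)^n\le e^{2n\delta^2}.
\]
Here $n\delta^2=O(N^{1/(2s+1)})=o(\sqrt N)$. By Markov's inequality, $G_{k,m}\ge\Lambda_{k,h}-2n\delta^2-N^{1/4}$ with probability tending to one. In view of (\ref{thr}), there is a deterministic $d_n=o(\sqrt N)$ such that, outside an event of vanishing probability,
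\begin{equation}\label{rej}
\Lambda_{k,h}>\log k+d_n\quad\text{implies}\quad\psi\n=1.
\end{equation}

\emph{Step 3: the limit law.} Along a further subsequence, either $\log k=o(N)$ or $\log k\ge cN$. In the first case, Lemma~\ref{lem:mom} shows that $\Lambda_{k,h}$ has mean at least $cN$ and variance at most $CN$. By (\ref{rej}), the power tends to one.

In the second case, $k\to\infty$ and $\omega_{f_0}(\pi/k)=O(N^{-3})$. Lemma~\ref{lem:equi}(a), applied to $q\ell-h$ and to $q\ell^2$, gives
\[
\E_{k,h}\Lambda_{k,h}=nD(h)+o(1),\qquad{\rm Var}(\Lambda_{k,h})=nV(h)+o(1).
\]
The function $g(x)=\sin(k_0x)f_0(x)$ has integral zero. The same lemma therefore gives
\[
{\rm Cov}\big(\ell(kX_1),\sin(k_0X_1)\big)=\int(q\ell)(kx)g(x)dx-\kappa_n\E_{k,h}\ell(kX_1)=o(\sigma).
\]
Moreover, $\E_{k,h}|\ell(kX_1)|^3\le C\sigma^3$. Put $Z_n'=(\Lambda_{k,h}-nD(h))/\sqrt{nV(h)}$. By Lyapunov's theorem, $(Z'_n,Z_n)$ converges in law to a pair of independent standard normal variables. Now use (\ref{rej}), the bound $\log k\le L$ and Lemma~\ref{lem:sin}. Outside an event of vanishing probability, acceptance implies both $Z_n'\le-z_n(K_n,h)+o(1)$ and $|Z_n+b|\le z_{\alpha/2}$. This proves (\ref{goal}).

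\medskip
\noindent\textbf{Part (iv).} Suppose the claim is false. Along a subsequence, the exceptional set then has cardinality $\exp(L-o(\sqrt L))$, where $L=\log K_n$. Discard its elements $k\le\sqrt{K_n}$ and apply Lemma~\ref{lem:equi}(b). This gives a subset $\Sc$ with $\log|\Sc|=L-o(\sqrt L)$. For each $k\in\Sc$, choose $h_k\in\W_{s,B}$ such that
\begin{equation}\label{contra}
\E_{k,h_k}(1-\phi\n)<(1-\alpha)u_k-\eta,\qquad u_k:=\Phi\big(-z_n(K_n,h_k)\big).
\end{equation}
Let $q_k,\ell_k,\sigma_k,D_k,V_k,\Lambda_k$ be the quantities attached to $(k,h_k)$. Since $u_k>\eta$, the numbers $z_n(K_n,h_k)$ are bounded above. Lemma~\ref{lem:mom}(b) then yields
\begin{equation}\label{size}
\max_{k\in\Sc}n\sigma_k^2=O(L).
\end{equation}
Put $\tau=\log|\Sc|-L^{1/4}=L-o(\sqrt L)$ and $U_k=e^{\Lambda_k}{\bf 1}\{\Lambda_k\le\tau\}$. We claim that, uniformly over distinct $k,l\in\Sc$,
\begin{equation}\label{claim}
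\E_0U_k=u_k+o(1),\qquad\E_0U_kU_l=u_ku_l+o(1).
\end{equation}

It suffices to prove this along an arbitrary sequence of pairs. By Lemma~\ref{lem:mom}(a), Lemma~\ref{lem:equi}(b) and (\ref{size}),
\begin{equation}\label{gamma}
\gamma:=\int q_k(kx)q_l(lx)f_0(x)dx=1+\int h_k(kx)h_l(lx)f_0(x)dx=1+O(\sigma_k\sigma_lL^{-6/5})=1+o(1/n).
\end{equation}
Let $\tilde\PP$ and $\tilde\E$ refer to i.i.d.\ sampling from $\gamma^{-1}q_k(kx)q_l(lx)f_0(x)$. Then
\[
\E_0U_kU_l=\gamma^n\,\tilde\PP(\Lambda_k\le\tau,\ \Lambda_l\le\tau),\qquad\gamma^n\to1.
\]
The same three facts give
\begin{align*}
\gamma\,\tilde\E\,\ell_k(kX_1)&=\int\big\{(q_k\ell_k-h_k)(kx)+(q_k\ell_k)(kx)\,h_l(lx)\big\}f_0(x)dx=D_k+o(1/n),\\
\gamma\,\tilde\E\,\ell_k^2(kX_1)&=\int(q_k\ell_k^2)(kx)\,q_l(lx)f_0(x)dx=V_k+D_k^2+o(1/n),\\
\gamma\,\tilde\E\,\ell_k(kX_1)\ell_l(lX_1)&=\int(q_k\ell_k)(kx)\,(q_l\ell_l)(lx)f_0(x)dx=D_kD_l+o(1/n).
\end{align*}
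Also $\tilde\E|\ell_k(kX_1)|^3\le C\sigma_k^3$. Under $\tilde\PP$, the vector $(\Lambda_k,\Lambda_l)$ thus has mean $(nD_k,nD_l)+o(1)$ and covariance matrix ${\rm diag}(nV_k,nV_l)+o(1)$.

We may assume that $n\sigma_k^2/L$ and $n\sigma_l^2/L$ converge. If both limits are positive, Lyapunov's theorem shows that the two standardized coordinates are asymptotically independent and standard normal. In addition, $(\tau-nD_k)/\sqrt{nV_k}=-z_n(K_n,h_k)+o(1)$, and likewise for $l$. This gives the second relation in (\ref{claim}). If $n\sigma_k^2/L\to0$, say, then $u_k\to1$, and $\tilde\PP(\Lambda_k\le\tau)\to1$ by Chebyshev's inequality. That coordinate can then be dropped, and the other one is treated by the same dichotomy. The first relation in (\ref{claim}) follows from the same computation with $h_l$ replaced with $0$ and $u_l$ with $1$.

Let $\bar U$ and $\bar u$ be the averages of $U_k$ and $u_k$ over $\Sc$. Since $\E_0U_k^2\le e^\tau$, (\ref{claim}) implies that $\E_0(\bar U-\bar u)^2\le e^\tau/|\Sc|+o(1)\to0$. Therefore
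\[
\frac1{|\Sc|}\sum_{k\in\Sc}\E_{k,h_k}(1-\phi\n)\ge\E_0\big[(1-\phi\n)\bar U\big]\ge(1-\alpha)\bar u-o(1).
\]
This contradicts the average of (\ref{contra}) over $\Sc$. \hfill$\square$

\section{Proofs of Propositions~\ref{sharp}, \ref{torus} and~\ref{center}}

\noindent\textbf{Proof of Proposition~\ref{sharp}.} We add bumps with random signs to a sine, as is usual in minimax testing (Ingster and Suslina 2003). Fix $t>2$, let $L=\log K_n$, and define $\lambda$, $\delta>0$ and $m$ by
\[
\sqrt n\,\lambda=2\sqrt L-\sqrt2\,t,\qquad n\delta^2=8t\sqrt{2L},\qquad m=\lceil576\,t^2\sqrt L\rceil.
\]
For $\xi\in\{-1,1\}^m$, let $g_\xi(y)=\xi_j\sin(2my)$ when $|y|\in I_j$, with $g_\xi(0)=g_\xi(\pi)=0$. Put $h_0=\lambda\sin$, $q_0=1+h_0$, $\ell_0=\log q_0$ and $h_\xi=h_0+\delta g_\xi$. For large $n$, let $\mathcal A_n$ be the set of all $h_\xi$.

We have $\lambda\to0$, $\delta=o(\lambda)$ and $\|\delta g_\xi\|_*=O(\delta\sqrt m)=O(\lambda)$. Hence $\mathcal A_n\subset\W_{1/2,B}$ for some $B=B(t)$. As $g_\xi$ integrates to zero on each bin, $\mu(h_0g_\xi)$ and $\mu(\ell_0g_\xi)$ are $O(\lambda/m)$. For small odd $h$, Taylor's formula gives $D(h)=\sigma_h^2/2+O(\|h\|_\infty^4)$ and $V(h)=\sigma_h^2+O(\|h\|_\infty^4)$. Both $n\lambda\delta/m$ and $n\lambda^4$ are $o(\sqrt L)$. Thus, uniformly in $\xi$,
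\[
nD(h_0)=L-t\sqrt{2L}+o(\sqrt L),\qquad nD(h_\xi)=L+t\sqrt{2L}+o(\sqrt L),\qquad nV(h_\xi)\sim2L.
\]
In particular, $\beta_n(K_n,h_\xi)\to\alpha+(1-\alpha)\Phi(t)$.

Apply Lemma~\ref{lem:equi}(b) to all the integers in $(\sqrt{K_n},K_n]$, so that $\log|\Sc|=L-o(\sqrt L)$. For $k\in\Sc$, let $M_k$ be the average of $\exp(\Lambda_{k,h_\xi})$ over $\xi$. It is the $\PP_0$-density of the uniform mixture $\bar\PP_k$ of the $\PP_{k,h_\xi}$. Write $M_k=R_k\exp(\Lambda_{k,h_0})$. All estimates below are uniform in $k\in\Sc$ and in $\xi$.

With $\xi$ and $\xi'$ independent and uniform, the mean of $R_k$ under $\bar\PP_k$ is
\[
\E_{\xi,\xi'}\Big(\int\frac{(1+h_\xi)(1+h_{\xi'})}{q_0}(kx)\,f_0(x)dx\Big)^n=\E_{\xi,\xi'}\Big(1+\delta^2\sum_j\xi_j\xi_j'w_j\Big)^n\le\exp\Big(\frac{n^2\delta^4}2\sum_jw_j^2\Big).
\]
Here $w_j$ is the integral of $\sin^2(2mkx)f_0(x)/q_0(kx)$ over $\{x:kx\in I_j\cup(-I_j)\}$. By Lemma~\ref{lem:equi}(a), $w_j\le2(1/m+\omega_{f_0}(\pi/k))\le3/m$ for large $n$. The mean of $R_k$ is therefore at most $\exp(576t^2L/m)\le e^{\sqrt L}$, and $\bar\PP_k(\log R_k>\sqrt{2L})\to0$.

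Under $\PP_{k,h_\xi}$, Lemma~\ref{lem:equi}(a) shows that $\Lambda_{k,h_0}$ has mean
\[
n\int(q_0\ell_0-h_0+\delta g_\xi\ell_0)(kx)f_0(x)dx=L-t\sqrt{2L}+o(\sqrt L).
\]
Its variance is at most $n\|\ell_0\|_\infty^2=(4+o(1))L$. By Chebyshev's inequality, it exceeds $L-2\sqrt{2L}$ with probability at most $2/(t-2)^2+o(1)$.

Let $\bar U$ be the average over $\Sc$ of $M_k{\bf 1}\{\log M_k\le L-\sqrt{2L}\}$. The last two paragraphs give $\E_0\bar U\ge1-2/(t-2)^2-o(1)$. As in (\ref{gamma}), $\E_0M_kM_l=1+o(1)$ for $k\ne l$. Hence $\E_0\bar U^2\le e^{L-\sqrt{2L}}/|\Sc|+1+o(1)=1+o(1)$, and so $\E_0(\bar U-1)^2\le4/(t-2)^2+o(1)$. The acceptance probability of $\phi\n$, averaged over $k\in\Sc$ and $\xi$, is thus at least
\[
\E_0\big[(1-\phi\n)\bar U\big]\ge1-\alpha-\frac2{t-2}-o(1).
\]
It remains to choose $t$ large. \hfill$\square$

\medskip
\noindent\textbf{Proof of Proposition~\ref{torus}.} The map $x\mapsto\nu_k'x$ is odd and sends the uniform law on the torus to the uniform law on the circle. Lemma~\ref{lem:mom}, the level bound and Steps 1 and 2 of Part (iii) are therefore unchanged. If $X_1$ is asymmetric, then $\E\sin(\nu_k'X_1)\ne0$ for some $k$, and consistency follows from $G_{k,m}$ for that $k$.

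We have $\|\nu_k\|_\infty\ge k^{1/d}/3$. In Lemma~\ref{lem:equi}(a), shift along a coordinate at which $\nu_k$ is largest in absolute value. This replaces $\omega_g(\pi/k)$ with $\omega_g(3\pi k^{-1/d})$, which still tends to zero, and is still $O((\log k)^{-3})$ for $g=f_0$. In Lemma~\ref{lem:equi}(b), smooth $f_0$ with the product Fej\'er kernel, and let $k$ and $l$ conflict when $\|i\nu_k+j\nu_l\|_\infty\le J$. For large $K$ and $k>\sqrt K$ we have $\|\nu_k\|_\infty>J$. Each $k$ thus has at most $(2J+1)^{d+2}$ conflicts, and $4L^{2/5}$ becomes $(d+3)L^{2/5}=o(\sqrt L)$.

In Lemma~\ref{lem:sin}, $\Gamma$ becomes $\E_0v_1v_1'$, which is positive definite because $f_0>0$ a.e. The multivariate Lyapunov theorem gives $p_n=1-F_d(\|Q\|^2)+o_{\rm P}(1)$, where $F_d$ is the $\chi^2_d$ cdf. The lemma then holds with Euclidean norms and with $F_d^{-1}(1-\alpha)^{1/2}$ in place of $z_{\alpha/2}$. The covariance bound in Step 3 applies to each coordinate of $v_1$. Finally, a noncentral $\chi^2_d$ variable is stochastically larger than a central one, which gives the factor $1-\alpha$ in (\ref{goal}). The rest of the proof is unchanged. \hfill$\square$

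\medskip
\noindent\textbf{Proof of Proposition~\ref{center}.} (i) Let $u=\pi/(2k)$ and $f(x)=f_0(x)(1+\lambda\sin(kx))$. Let $g$ be the density proportional to $f_0(x-u)(1+\lambda\sin(kx))$. It is symmetric about $u$, because $\sin(kx)=\cos(k(x-u))$. The affinity $A=\int\sqrt{fg}$ satisfies
\[
1-A^2=\min_{a\in\mathbb R}\int\big(\sqrt f-a\sqrt g\big)^2\le2\int\big(f_0^{1/2}(x)-f_0^{1/2}(x-u)\big)^2dx\le u^2I_{f_0}/2.
\]
The total variation distance between the laws of the two samples is thus at most $(1-A^{2n})^{1/2}\le(nu^2I_{f_0}/2)^{1/2}$, as required.

(ii) At a true center $\theta$, Hoeffding's inequality for random signs gives $\PP(Q_k^2(\theta)>y_k)\le2e^{-y_k/2}$, as in Efron (1969). These bounds sum to at most $\eps$, so the level is at most $\alpha$.

Now work under the stated alternatives, with $k=k_n$ and $L=\log k$. As $f_0$ is absolutely continuous, $a_j:=\int\cos(jx)f_0(x)dx=o(1/j)$. Let $C_j=n^{-1/2}\sum_i\cos(jX_i)$ and $S_j=n^{-1/2}\sum_i\sin(jX_i)$. Their variances are at most one. Their means are $\sqrt n\,a_j$ and $\sqrt n\,\lambda_n(a_{|k-j|}-a_{k+j})/2$. Hence $S_1=O_{\rm P}(1)$ and $C_1/\sqrt n\to a_1\neq0$ in probability. Likewise, $\sqrt2\,S_k=\sqrt{2L}+t+W_n$, where $W_n$ is asymptotically standard normal.

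Let $\Theta_n=\{\theta:Q_1^2(\theta)\le y_1\}$. Since $|Q_1(\theta)|\ge|S_1\cos\theta-C_1\sin\theta|$, we have $|\sin(k\theta)|\le k|\sin\theta|=O_{\rm P}(k/\sqrt n)$ uniformly on $\Theta_n$. On that set, therefore,
\[
|S_k\cos(k\theta)-C_k\sin(k\theta)|\ge|S_k|-O_{\rm P}\big(\sqrt L\,k^2/n+k|a_k|+k/\sqrt n\big)=|S_k|-o_{\rm P}(1).
\]
Moreover, for all $\theta$,
\[
\frac2n\sum_i\sin^2(k(X_i-\theta))\le1+n^{-1/2}(|C_{2k}|+|S_{2k}|)=1+O_{\rm P}(1/k).
\]
Thus $\inf_{\theta\in\Theta_n}|Q_k(\theta)|\ge\sqrt{2L}+t+W_n-o_{\rm P}(1)$, whereas $\sqrt{y_k}=\sqrt{2L}+o(1)$. Every $\theta$ is rejected, simultaneously, with probability at least $\Phi(t)-o(1)$. The power is then at least $\Phi(t)+(1-\Phi(t))(\alpha-\eps)-o(1)$, which proves the claim. \hfill$\square$

\end{document}
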